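\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Ops}{\mc{O}}
\newcommand{\yref}{y_{\mathit{ref}}}
\newcommand{\wP}{\widetilde{P}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Span}{span}

\newtheorem*{RORP}{The Robust Output Regulation Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The Least Order of Robustly Regulating Controllers]
{The Least Order of Robustly Regulating Controllers for Generic Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A robustly regulating controller has to contain an internal model, and it has
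to stabilize the plant. We determine how many states a linear time-invariant
controller needs in order to do both. Consider plants with $m$ inputs,
$p\geq m$ outputs and $n\geq m$ states, and fix any internal model, full or
reduced, of order $\sigma$. The least order of complex controllers that
suffices for generic plants is
$\max\{\sigma,\lceil (n-mp+m\sigma)/(m+p-1)\rceil\}$. Every lower order fails
on an open set of plants. For real data and $m\geq2$, real controllers need at
most $m-1$ further states, and if $n<mp+(p-1)\sigma$, the internal model alone
stabilizes a generic plant. Transposition gives the corresponding results for
the classical robust servomechanism problem with sinusoidal references.
\end{abstract}

\maketitle

\section{Introduction}

A controller for robust output regulation is usually assembled from two parts.
One is an internal model of the reference signal, and the other stabilizes the
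closed loop. The size of the first part is well understood. Francis and Wonham
\cite{FW} and Davison \cite{Dav1} showed that tolerating all small perturbations
of a plant with $p$ outputs takes $p$ copies of every frequency of the reference.
Fewer copies may be enough when the perturbed plants are known to lie in a
smaller class $\Ops$ \cite{PP13}. Laakkonen and Paunonen \cite{LP} showed that
for square invertible plants and the reference $\sum_{k=1}^q a_ke^{i\omega_kt}$
the required order of the internal model is
\begin{equation}\label{eq:sigma}
\sigma=\sum_{k=1}^q\dim\Span\{\,\wP(i\omega_k)^{-1}a_k\mid \wP\in\Ops\,\}.
\end{equation}

The purpose of reducing the internal model is to obtain a small controller. For
an unstable plant, however, $\sigma$ is only a lower bound for the order of the
controller, and the design in \cite{LP} adds a separate stabilizer. In this
paper we determine the order of the \emph{whole} controller for generic
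finite-dimensional plants. All controllers are linear and time-invariant.

Fix an internal model of order $\sigma$, and consider plants with $m$ inputs,
$p\geq m$ outputs and $n\geq m$ states. As in \cite{LP}, we first allow complex
coefficients. Our main result states that controllers of order $\nu\geq\sigma$
containing the internal model can stabilize a generic plant if and only if
\begin{equation}\label{eq:N}
n\leq N(\nu):=mp+(p-1)\sigma+(m+p-1)(\nu-\sigma).
\end{equation}
Under \eqref{eq:N} they assign a dense set of closed-loop characteristic
polynomials. If \eqref{eq:N} fails, there is an open set of plants, containing
real ones, that they cannot stabilize at all. The frequencies, directions and
Jordan structure of the internal model are arbitrary, so polynomially growing
references are included.

The term $(p-1)\sigma$ shows that in a multivariable loop the orders of the two
parts do not add up. Each state of the internal model also serves to stabilize
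$p-1$ states of the plant, and \emph{no separate stabilizer is needed} as long
as $n\leq mp+(p-1)\sigma$. For real data and $m\geq 2$ we prove the same with
real controllers when the inequality is strict. For instance, with $m=p=3$ and
$\sigma=7$, a real controller of order $7$ is enough for generic plants with up
to $22$ states, all of which may be unstable. From $24$ states on it is not. For
general $n$ we determine the least real order to within $m-1$ states.

In the first part of the paper we state the results and prove the lower bound.
The main step is to find a plant with $N(\nu)$ states whose closed loop remains
nonsingular for every limit of controllers containing the internal model,
including the limits of infinite gain. In the second part we construct complex
and real controllers. In the final part we give a family of plants for which the
least order is half of the order that the two stage design requires.

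The bound given by the size of the internal model is classical \cite{FW,DW}. For
stable plants it is attained by low gain controllers \cite{Dav2,HP,Pau,LP}, and
Natarajan and Weiss \cite{NW} extended this to stable nonlinear plants with one
input and one output. The closest earlier work for unstable plants concerns the
case $\sigma=0$, where there is no regulation requirement. There Rosenthal
\cite{Ros} proved that \eqref{eq:N} characterizes generic complex pole
assignability. Ravi, Rosenthal and Wang \cite{RRW} proved that it also
characterizes generic complex stabilizability (see \cite{BA} for static
feedback), and Rosenthal and Wang \cite{RW} gave a sufficient condition over the
reals. These theorems do not apply to a plant augmented with an internal model,
because such a system has prescribed poles and is not generic. We do use ideas
from this literature: vector bundles \cite{MH}, nondegenerate plants
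\cite{BB,Ros}, and linearization at a dependent compensator
\cite{Wang,LK,RSW,RW}. Our dimension counts are of the kind used for general
representations of quivers \cite{Sch}.

\section{The Robust Output Regulation Problem}

This section fixes the notation and reduces robust regulation to a constrained
stabilization problem. Plants and controllers are state space systems
\[
P(s)=C_P(sI-A_P)^{-1}B_P+D_P,\qquad C(s)=C_c(sI-A_c)^{-1}B_c+D_c
\]
of sizes $p\times m$ and $m\times p$ and of orders $n$ and $\nu$. They are
connected by $u=Ce$ and $e=y-\yref$. With $d_P=\det(sI-A_P)$ and
$d_C=\det(sI-A_c)$, the \emph{closed-loop polynomial} is
\[
\chi=d_Pd_C\det(I-PC).
\]
The controller \emph{stabilizes} $P$ if $\chi$ has degree $n+\nu$ and all its
zeros have negative real parts. It \emph{assigns} a monic polynomial of degree
$n+\nu$ if $\chi$ is a nonzero multiple of that polynomial.

The symbol $\Sigma_n$ stands either for the space of all complex quadruples
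$(A_P,B_P,C_P,D_P)$ of order $n$ or for its subspace $D_P=0$. All results hold
for both choices. A property holds for \emph{generic} plants if it holds outside
a proper algebraic subset of $\Sigma_n$. The real points of such a subset form a
closed null set among the real plants.

\subsection{Internal Models and the Class of Perturbations}

An \emph{internal model} of order $\sigma$ is a $\sigma$-dimensional space
$\mc{V}$ of smooth functions $\R\to\C^m$ that is invariant under
differentiation. Thus
\[
\mc{V}=\{\,t\mapsto He^{St}w\mid w\in\C^\sigma\,\}
\]
with an observable pair $(H,S)$. We call $\mc{V}$ \emph{real} if it is closed
under conjugation, and then we take $H$ and $S$ real. A controller
\emph{contains} $\mc{V}$ if every element of $\mc{V}$ is one of its \emph{free
outputs} $C_ce^{A_ct}z$. This forces $\nu\geq\sigma$.

We consider a set of references $\yref(t)=\sum_{k=1}^q a_k(t)e^{i\omega_kt}$,
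where the $\omega_k\in\R$ are distinct and the $a_k$ are vector polynomials, and
a class $\Ops\subset\Sigma_n$ containing the nominal plant $P$. We assume the
following.
\begin{itemize}
\item For $\wP\in\Ops$, no $i\omega_k$ is an eigenvalue of $A_{\wP}$, the
matrices $\wP(i\omega_k)$ are injective, and each reference is the steady state
response of $\wP$ to an input of the same form. This \emph{steady state input}
is unique. For square plants its existence is automatic.
\item The span $\mc{V}(\Ops)$ of all steady state inputs and their derivatives
does not change when $\Ops$ is intersected with a neighbourhood of $P$.
\end{itemize}
By the identity theorem, the second assumption holds if $\Ops$ depends
analytically on a parameter in a connected open subset of a Euclidean space. For
square plants and one reference with constant $a_k$, the order of
$\mc{V}(\Ops)$ is \eqref{eq:sigma}.

\subsection{Regulation as Constrained Stabilization}

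We use the problem formulation of \cite{LP}.

\begin{RORP}
Find a controller that stabilizes $P$ and achieves $e(t)\to0$ for every
reference, every initial state, and every $\wP\in\Ops$ that it stabilizes.
\end{RORP}

The next lemma is a form of the internal model principle in \cite{PP13,LP}.

\begin{lemma}\label{lem:IMP}
A controller solves the robust output regulation problem if and only if it
stabilizes $P$ and contains $\mc{V}(\Ops)$.
\end{lemma}

\begin{proof}
Suppose that the controller stabilizes $\wP\in\Ops$, and fix a reference. All
closed-loop trajectories approach each other, and one of them is an exponential
polynomial with the frequencies $\omega_k$. If $e(t)\to0$, then $e=0$ on that
trajectory, so the steady state input is a free output. Conversely, if the
steady state input is a free output, there is a closed-loop trajectory with
$e=0$, and $e(t)\to 0$ on all the others. It remains to note that the free
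outputs form a differentiation invariant space, and that a controller
stabilizing $P$ stabilizes a neighbourhood of $P$.
\end{proof}

\section{Characterization of the Least Order}

Our main result is the following theorem. The number $N(\nu)$ is defined in
\eqref{eq:N}.

\begin{theorem}\label{thm:main}
Let $1\leq m\leq p$ and $n\geq m$. Let $\mc{V}$ be an internal model of order
$\sigma$, and let $\nu\geq\sigma$.
\begin{enumerate}[(i)]
\item If $n\leq N(\nu)$, then for a generic plant the complex controllers of
order $\nu$ containing $\mc{V}$ assign a dense set of monic polynomials of
degree $n+\nu$. In particular, one of them is stabilizing.
\item If $n>N(\nu)$, then there is an open subset of $\Sigma_n$, containing real
plants, in which no plant is stabilized by a complex controller of order at most
$\nu$ containing $\mc{V}$.
\item Let $m\geq2$, let $\mc{V}$ be real, and let $r$ be the remainder of
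$\nu-\sigma$ modulo $p$. If $n<N(\nu)-(m-1)r$, then the conclusion of
\textup{(i)} holds with real plants, real controllers and real polynomials.
\end{enumerate}
\end{theorem}

Let $\nu_\C$ be the least $\nu$ such that a dense set of plants can be
stabilized by controllers of order at most $\nu$ containing $\mc{V}$. Define
$\nu_\R$ in the same way with real plants and controllers.

\begin{corollary}\label{cor:order}
If $1\leq m\leq p$ and $n\geq m$, then
\[
\nu_\C=\max\left\{\sigma,\left\lceil\frac{n-mp+m\sigma}{m+p-1}\right\rceil\right\}.
\]
If in addition $m\geq2$ and $\mc{V}$ is real, then
$\nu_\C\leq\nu_\R\leq\nu_\C+m-1$, and $\nu_\R=\sigma$ whenever
$n<mp+(p-1)\sigma$.
\end{corollary}

\begin{proof}
Parts (i) and (ii) give the formula and the inequality $\nu_\R\geq\nu_\C$. Part
(iii) applies to $\nu=\nu_\C+m-1$, because $N(\nu)\geq n+(m-1)(m+p-1)$ and
$r<p$. The last claim is (iii) with $\nu=\sigma$.
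\end{proof}

The classical problem allows more inputs than outputs. It is covered by
transposition.

\begin{corollary}\label{cor:classical}
Let $m\geq p$ and $n\geq p$. Suppose that all references
$\sum_{k=1}^qa_ke^{i\omega_kt}$ with $a_k\in\C^p$ are to be tracked under all
small perturbations. The least order of complex controllers that solves this
problem for generic plants is
\[
\max\left\{pq,\left\lceil\frac{n-mp+p^2q}{m+p-1}\right\rceil\right\},
\]
and every lower order fails on a nonempty open set of real plants. If $p\geq2$
and the set of frequencies is symmetric about $0$, then for generic real plants
real controllers need at most $p-1$ further states, and order $pq$ suffices when
$n<mp+(m-1)pq$.
\end{corollary}

\begin{proof}
The internal model principle \cite{FW}, \cite[Section 6]{PP14} states that a
stabilizing controller solves this problem if and only if
$\dim\ker(i\omega_kI-A_c)\geq p$ for all $k$. Closed-loop stability makes
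$B_c^T$ injective on $\ker(i\omega_kI-A_c^T)$. Hence the condition says that the
transposed controller contains the span of the functions $e^{i\omega_kt}a$,
$a\in\C^p$, which has dimension $pq$. Transposition preserves $\chi$, so we can
apply Theorem~\ref{thm:main} and Corollary~\ref{cor:order} to the transposed
plants.
\end{proof}

\begin{remark}
The internal model is held fixed while the plant varies, and the exceptional set
of plants may depend on $\mc{V}$. A restricted class with fixed $\mc{V}$ arises,
for example, from actuator uncertainty. Let $\Ops=\{PM\mid M\in\mc{M}\}$, where
$\mc{M}$ is a connected analytic family of invertible matrices containing $I$,
and let $\yref$ be the steady state response of $P$ to a given input $v$. Then
$\mc{V}(\Ops)$ is generated by the functions $M^{-1}v$, whatever $P$ is. When
$\mc{V}(\Ops)$ changes with $P$, Theorem~\ref{thm:main} is to be read as a
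statement about pairs $(P,\mc{V})$.
\end{remark}

Parts (i) and (iii) of Theorem~\ref{thm:main} are proved in
Section~\ref{sec:design}. The rest of this section proves (ii). From now on
$m\leq p$ and $\mu=\nu-\sigma$, so that
\[
N(\nu)=mp+(p-1)\nu+m\mu .
\]

\subsection{The Vector Bundle of an Internal Model}

We use holomorphic vector bundles on the Riemann sphere. Let $\mc{L}$ be the
trivial line bundle. For a bundle $\mc{X}$, we obtain $\mc{X}(l)$ by allowing
poles of order $l$ at $\infty$. Thus the sections of $\mc{L}(l)$ are the
polynomials of degree at most $l$. Every bundle is isomorphic to a sum
$\bigoplus_i\mc{L}(x_i)$ \cite{Gro}. The $x_i$ are its \emph{indices}, and their
sum is its degree. Subbundles correspond bijectively to $\C(s)$-subspaces of the
space of rational sections.

For bundles $\mc{X}$ and $\mc{Y}$ with indices $x_i$ and $y_j$, put
\[
\langle\mc{X},\mc{Y}\rangle=\sum_{i,j}(y_j-x_i+1),\qquad
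\ext(\mc{X},\mc{Y})=\sum_{i,j}\max\{x_i-y_j-1,0\}.
\]
The second number is $\dim H^1(\mc{X}^*\otimes\mc{Y})$. We write $\hom$ for
$\dim\Hom$ and use the following standard facts.
\begin{itemize}
\item[(B1)] $\hom(\mc{X},\mc{Y})=\langle\mc{X},\mc{Y}\rangle+\ext(\mc{X},\mc{Y})$,
and $\langle\cdot,\cdot\rangle$ is additive on exact sequences in each argument.
\item[(B2)] If $\mc{A}\subset\mc{X}$ is a subbundle and
$\ext(\mc{X}/\mc{A},\mc{Y})=0$, then the restriction
$\Hom(\mc{X},\mc{Y})\to\Hom(\mc{A},\mc{Y})$ is onto.
\item[(B3)] If a map $\mc{X}\to\mc{Y}$ is injective in some fibre, then
$\max x_i\leq\max y_j$. If it is onto in some fibre, then $\min x_i\leq\min y_j$.
\end{itemize}

Let $\mc{U}$ be the bundle of rank $m$ whose local sections are
\[
v(s)+H(sI-S)^{-1}w,\qquad v\text{ holomorphic},\quad w\in\C^\sigma.
\]
By observability, the determinant of the natural map $\mc{L}^m\to\mc{U}$ has the
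same zeros as $\det(sI-S)$, with multiplicities. Hence $\mc{U}$ has indices
$\alpha_1\geq\dots\geq\alpha_m\geq0$ with sum $\sigma$. The space
$\Gamma_l=\Hom(\mc{U},\mc{L}(l))$ consists of the polynomial rows $\eta$ of
degree at most $l$ for which $\eta H(sI-S)^{-1}$ is polynomial. Equivalently,
$\eta(d/dt)$ annihilates $\mc{V}$. We set
\[
\mc{W}=\mc{L}^p\oplus\mc{U},\qquad \mc{W}^+=\mc{L}^p\oplus\mc{U}(1).
\]
Both bundles have $\C(s)^{p+m}$ as their space of rational sections. The
\emph{graphs} of a plant and of a controller are its subspaces $\{(Pu,u)\}$ and
$\{(y,Cy)\}$.

Let $\mc{R}$ be a bundle of rank $p$ and degree $n+\sigma$. The elements of
$\Hom(\mc{W}^+,\mc{R})$ are those $\Xi=[\,\Xi_y\ \ \Xi_u\,]\in\Hom(\mc{W},\mc{R})$
for which $\Xi_u$ vanishes at $\infty$. We call such a $\Xi$ \emph{regular} if
it is onto in every fibre of $\mc{W}$, and $\Xi_u$ is injective in the fibres
over the eigenvalues of $S$. The next lemma shows that feedback through the
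internal model turns every regular $\Xi$ into an ordinary plant. We can
therefore choose $\Xi$ in general position, although the augmented plant is not.

\begin{lemma}\label{lem:realize}
If $\Xi$ is regular, there is an automorphism $T$ of $\mc{W}$ such that
$\ker(\Xi T^{-1})$ is the graph of a strictly proper plant $P$ of McMillan
degree $n$. Moreover, $\det(\Xi T^{-1})_y$ is a nonzero constant multiple of
$d_P\det(sI-S)$.
\end{lemma}

\begin{proof}
The subbundle $\mc{E}=\ker\Xi\subset\mc{W}$ has rank $m$ and degree $-n$, and
its fibre at $\infty$ is $0\oplus\C^m$. Let $(Y,U)$ be a frame of $\mc{E}$ near
an eigenvalue of $S$. Since $\Xi_u$ is injective there, $Y$ has a holomorphic
left inverse $Y'$. The columns of $-UY'$ are sections of $\mc{U}$. Thus there is
$L\in\C^{\sigma\times p}$ such that $H(sI-S)^{-1}L$ has the same principal part
as $-UY'$ at every eigenvalue. Define
\[
T(y,u)=\bigl(y,\;u+H(sI-S)^{-1}Ly\bigr).
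\]
The sections of $T\mc{E}$ have no poles. Hence $T\mc{E}$ is a subbundle of
$\mc{L}^{p+m}$ of degree $-n$ with fibre $0\oplus\C^m$ at $\infty$. Such a
subbundle is the graph of a strictly proper transfer function of McMillan degree
$n$, and its projection to $\mc{L}^m$ has determinant $d_P$ \cite{MH}.

Finally, compute the determinant of the sum map
$T\mc{E}\oplus\mc{L}^p\to\mc{W}$ in two ways, up to a constant. Dividing out
$T\mc{E}$ gives $\det(\Xi T^{-1})_y$. Dividing out $\mc{L}^p$ gives the
determinant of the composition $T\mc{E}\to\mc{L}^m\to\mc{U}$, which is
$d_P\det(sI-S)$.
\end{proof}

\subsection{Limits of Controllers}

We need a property of controllers containing $\mc{V}$ that survives when the
gains tend to infinity. For a $p$-dimensional subspace
$\Lambda\subset\C(s)^{p+m}$, let $\Lambda^\perp_l$ be the space of rows in
$\Hom(\mc{W},\mc{L}(l))$ that vanish on $\Lambda$. We call $\Lambda$
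\emph{admissible} if
\begin{equation}\label{eq:adm}
\dim\Lambda_l^\perp\geq\dim\Gamma_l-\mu\qquad\text{for all integers }l.
\end{equation}
Automorphisms of $\mc{W}$ preserve admissibility.

\begin{lemma}\label{lem:adm}
\leavevmode
\begin{enumerate}[(i)]
\item The graph of a controller of order $\nu$ containing $\mc{V}$ is
admissible.
\item Let $\mc{F}\subset\mc{W}^+$ be the subbundle defined by an admissible
subspace, and let $\delta=\deg(\mc{W}^+/\mc{F})$. Then $\delta\leq\nu+m$. The
admissible subspaces with a given $\delta$ form a finite union of algebraic
families of dimension at most $N(\nu)-m+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The space $\mc{Z}\supset\mc{V}$ of free outputs has dimension at most $\nu$.
Each $\eta\in\Gamma_l$ defines a functional $v\mapsto(\eta(d/dt)v)(0)$ on
$\mc{Z}/\mc{V}$. This functional is zero for $\eta$ in a subspace of codimension
at most $\mu$. For these $\eta$ the row $\eta C_c(sI-A_c)^{-1}$ is polynomial,
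and so $[\,-\eta C\ \ \eta\,]\in\Lambda_l^\perp$.

(ii) Write the quotient of $\mc{W}$ by the subbundle defined by $\Lambda$ as
$\bigoplus_{i=1}^m\mc{L}(\kappa_i)$. Let $\xi_1,\dots,\xi_m$ be the rows of the
quotient map, and put $\nu'=\sum\kappa_i$. Then $\kappa_i\geq0$, and
\eqref{eq:adm} for large $l$ gives $\nu'\leq\nu$.

We may add to $\xi_i$ multiples of $s^{\kappa_i-\kappa_h}\xi_h$ for $h\neq i$
with $\kappa_h\leq\kappa_i$. In this way we arrange that the $u$-parts of the
rows with $i$ in some set $J$ vanish at $\infty$, and that the other $u$-parts
are linearly independent there. The same rows then define a map
\[
\mc{W}^+\to\bigoplus_{i\in J}\mc{L}(\kappa_i)\oplus
\bigoplus_{i\notin J}\mc{L}(\kappa_i+1)
\]
that is onto in every fibre. Thus $\delta=\nu'+m-|J|\leq\nu+m$.

Fix the $\kappa_i$ and $J$. Let $E_i$ be the space of rows whose $y$-part has
degree at most $\kappa_i$ and whose $u$-part lies in $\Gamma_{\kappa_i}$ if
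$i\notin J$, and in $\Gamma_{\kappa_i-1}$ if $i\in J$. Then $\xi_i\in E_i$. Let
$E_i'\subset E_i$ consist of the rows that vanish on $\Lambda$. For $i\notin J$
we have $E_i'=\Lambda^\perp_{\kappa_i}$, so \eqref{eq:adm} gives
\[
\dim E_i/E_i'\leq p(\kappa_i+1)+\mu .
\]
For $i\in J$ we have $E_i'\supset\Lambda^\perp_{\kappa_i-1}\oplus\C\xi_i$, and
the bound improves by one. All tuples in $\prod E_i'$ near
$(\xi_1,\dots,\xi_m)$ define the same $\Lambda$. Therefore the dimension of the
family is at most
\[
p\nu'+mp+m\mu-|J|\leq N(\nu)+\nu'-|J|=N(\nu)-m+\delta.\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:nondeg}
There is a strictly proper plant of order $N(\nu)$ whose graph meets every
admissible subspace only in $0$.
\end{theorem}

\begin{proof}
Let $n=N(\nu)$. Let $\mc{R}$ be the bundle of rank $p$ and degree $n+\sigma$
whose indices differ by at most one. Since $n+\sigma=p(\nu+m)+(m-1)\mu$, these
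indices are at least $\nu+m$, and hence at least as large as all indices of
$\mc{W}^+$. The value of $\Xi\in\Hom(\mc{W}^+,\mc{R})$ at any one point can
therefore be prescribed freely. The matrices of size $p\times(p+m)$ that are not
onto have codimension $m+1\geq2$. As $m\leq p$, it follows that a generic $\Xi$
is regular and has $\Xi_u$ injective in some fibre. By Lemma~\ref{lem:realize}
it suffices to find such a $\Xi$ whose kernel meets every admissible subspace
only in $0$.

\emph{Step 1: the indices of the kernel.} For generic $\Xi$ the subbundle
$\ker\Xi\subset\mc{W}^+$ is isomorphic to a fixed bundle $\mc{E}$ of rank $m$
and degree $m-n$. Its projection to $\mc{L}^p$ is injective in some fibre, so
its indices are nonpositive. Consider the pairs $(\Xi,G)$ in which
$G\in\Hom(\mc{E},\mc{W}^+)$ is an isomorphism onto $\ker\Xi$. Since $G$
determines $\Xi$ up to an automorphism of $\mc{R}$, counting the dimension of
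the set of pairs gives
\[
\hom(\mc{W}^+,\mc{R})+\hom(\mc{E},\mc{E})\leq
\hom(\mc{E},\mc{W}^+)+\hom(\mc{R},\mc{R}).
\]
With $\langle\cdot,\cdot\rangle$ in place of $\hom$ the two sides are equal, and
$\ext$ vanishes for both pairs on the right. Hence $\ext(\mc{E},\mc{E})=0$. The
indices of $\mc{E}$ thus differ by at most one, and all of them are at most
$-g$, where
\[
g=\lfloor n/m\rfloor-1 .
\]
We consider only these generic $\Xi$ from now on.

\emph{Step 2: a dimension count.} Let $\epsilon\in\{0,1\}$. Let $\mc{F}$ run
through an algebraic family of subbundles of $\mc{W}^+$ of rank $p-\epsilon$
with $\deg(\mc{W}^+/\mc{F})=\delta\leq\nu+m$. Suppose that the dimension of the
family is at most
\begin{equation}\label{eq:budget}
n-m+\delta+\epsilon(g+1).
\end{equation}
Let $\mc{A}$ be the subbundle whose rational sections are those common to
$\ker\Xi$ and $\mc{F}$. We claim that for almost every $\Xi$ no member of the
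family satisfies both $\mc{A}\neq0$ and $\ext(\mc{A},\mc{F})=0$.

There are only countably many isomorphism types of $\mc{A}$ and $\mc{F}$, so we
may fix them. Let $c\geq1$ be the rank of $\mc{A}$. The indices of
$\mc{W}^+/\mc{F}$ lie in $[0,\delta]$. Applying (B3) to
$\mc{W}^+/\mc{A}\to(\mc{W}^+/\mc{F})\oplus\mc{R}$, we get
$\ext(\mc{W}^+/\mc{A},\mc{R})=0$. By (B2), vanishing on such an $\mc{A}$ imposes
$\hom(\mc{A},\mc{R})\geq\langle\mc{A},\mc{R}\rangle$ independent linear
conditions on $\Xi$. For given $\mc{F}$, the possible subbundles $\mc{A}$ form a
family of dimension at most
$\hom(\mc{A},\mc{F})-1=\langle\mc{A},\mc{F}\rangle-1$. Finally,
$\deg\mc{R}-\deg\mc{F}=n-m+\delta\geq0$, and $\deg\mc{A}\leq-cg$ by Step~1.
Therefore
\[
\langle\mc{A},\mc{R}\rangle-\langle\mc{A},\mc{F}\rangle
=c(n-m+\delta)+\epsilon(c-\deg\mc{A})
\]
is at least \eqref{eq:budget}. The triples $(\mc{F},\mc{A},\Xi)$ thus form a set
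of dimension less than $\hom(\mc{W}^+,\mc{R})$, which proves the claim.

\emph{Step 3: the remaining intersections.} By Lemma~\ref{lem:adm}, Step~2
applies to the admissible subspaces with $\epsilon=0$. It remains to exclude
admissible $\mc{F}$ with $\ext(\mc{A},\mc{F})\neq0$. In that case $\mc{A}$ has a
summand $\mc{L}(-d)$, and $\mc{F}=\mc{F}'\oplus\mc{L}(-f)$ with
\[
f\geq d+2\geq g+2>n/m .
\]
There is no nonzero map $\mc{L}(-d)\to\mc{L}(-f)$, so this summand of $\mc{A}$
lies in $\mc{F}'$. Hence $p\geq2$, and the intersection $\mc{A}'$ of $\ker\Xi$
and $\mc{F}'$ is nonzero. The degree $\delta'=\delta-f$ of $\mc{W}^+/\mc{F}'$
satisfies
\[
0\leq\delta'<\nu+m-\frac nm\leq \nu+m-p-\frac{(p-1)\nu}{m}.
\]
This is impossible if $m<p$. So $m=p$ and $\delta'<\nu/p$. We also have
\begin{equation}\label{eq:ng}
n-p^2\geq(p-1)\nu,\qquad g-p+2\geq(p-1)\nu/p .
\end{equation}

Every index of $\mc{F}'$ is at least $-\delta'$, since otherwise removing the
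corresponding summand would give a quotient of $\mc{W}^+$ of negative degree. By
\eqref{eq:ng} we have $g\geq\delta'$, and so $\ext(\mc{A}',\mc{F}')=0$.

The subbundle $\mc{F}'$ is determined by the map of $\mc{L}^{2p}$ onto its image
sheaf $\mc{Q}$ in $\mc{W}^+/\mc{F}'$. The bundle $\mc{Q}$ has rank $p+1$,
nonnegative indices and degree at most $\delta'$. Thus $\mc{F}'$ lies in one of
finitely many families of dimension at most
\[
\hom(\mc{L}^{2p},\mc{Q})-\hom(\mc{Q},\mc{Q})\leq 2p\delta'+p^2-1 .
\]
Subtracting this from \eqref{eq:budget}, taken with $\epsilon=1$ and $\delta'$,
and using \eqref{eq:ng}, we obtain
\[
(n-p^2)+(g-p+2)-(2p-1)\delta'\geq(p-2)\nu\geq0 .
\]
So Step~2 applies to these families too, and for almost every $\Xi$ no such
$\mc{F}'$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By adding decoupled stable states, we may assume that all controllers have order
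exactly $\nu$. Let $\pi_C$ and $\pi_P$ be the vectors of maximal minors of
$\left[\begin{smallmatrix}I\\C\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}P\\I\end{smallmatrix}\right]$, multiplied by $d_C$ and
$d_P$, respectively. Their entries are polynomials of degrees at most $\nu$ and
$n$, and they depend polynomially on the state space data. Laplace expansion
gives $\chi=[\pi_P,\pi_C]$ for a fixed bilinear form $[\cdot,\cdot]$.

Let $X$ be the closure in projective space of the set of $\pi_C$ for controllers
containing $\mc{V}$. That set is constructible, so $X$ is a projective algebraic
set. Every $\pi\in X$ satisfies the Pl\"ucker relations and defines a
$p$-dimensional subspace $\Lambda\subset\C(s)^{p+m}$. The space
$\Lambda_l^\perp$ is the kernel of a matrix that depends linearly on $\pi$, so
its dimension cannot drop in a limit. By Lemma~\ref{lem:adm}(i), $\Lambda$ is
admissible.

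We have $[\pi_P,\pi]=0$ if and only if the graph of $P$ meets $\Lambda$
nontrivially. Since $X$ is projective, the strictly proper plants of order
$N(\nu)$ for which this happens for some $\pi\in X$ form an algebraic set. It is
a proper subset by Theorem~\ref{thm:nondeg}, so it misses a real plant $P_*$.
Add to $P_*$ exactly $n-N(\nu)\geq1$ decoupled states with eigenvalue $1$, and
call the result $P_0\in\Sigma_n$.

Suppose that there are plants $P_j\to P_0$ stabilized by controllers $C_j$
containing $\mc{V}$. Along a subsequence, $\pi_{C_j}/\|\pi_{C_j}\|$ converges to
a vector $\pi$ representing a point of $X$. The correspondingly scaled
closed-loop polynomials converge to
\[
(s-1)^{n-N(\nu)}\,[\pi_{P_*},\pi].
\]
This polynomial is not identically zero and vanishes at $1$. By Hurwitz's
theorem, the closed-loop polynomials have a zero near $1$ for large $j$, which
contradicts stability. Hence a neighbourhood of $P_0$ has the required property.
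\end{proof}

Generic plants in this neighbourhood are minimal and have neither poles nor
zeros at the points $i\omega_k$. Their failure is caused only by the order of
the controller.

\section{Controller Design}\label{sec:design}

In this section we prove parts (i) and (iii) of Theorem~\ref{thm:main}. In both
constructions the input gains of the internal model are used to move the poles
of the plant.

\subsection{Controller Design with Complex Coefficients}

We use the controllers
\begin{equation}\label{eq:family}
C(s)=D_c+H(sI-S)^{-1}L+\sum_{l=1}^{\mu}\frac{g_lh_l^T}{s-\lambda_l}
\end{equation}
with the parameters $\theta=(D_c,L,g_l,h_l,\lambda_l)$, where $g_l\in\C^m$ and
$h_l\in\C^p$. Their parallel realizations have order $\nu$ and contain $\mc{V}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For generic $\theta$, the $\lambda_l$ are distinct and are not eigenvalues of
$S$, and $g_l,h_l\neq0$. Then $(C_c,A_c)$ is observable. By uniqueness of
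partial fractions, the first variations $\dot C$ of \eqref{eq:family} form a
space of dimension
\[
mp+p\sigma+(m+p)\mu=N(\nu)+\nu .
\]
We show by induction on $n$, for $m\leq n\leq N(\nu)$, that there is a strictly
proper plant of order $n$ for which the derivative of $\theta\mapsto\chi$ has
rank $n+\nu$ at some $\theta$, and hence at generic $\theta$.

For $n=m$ take $P(s)=J/s$ with an injective matrix $J$. The closed-loop state
matrix is
\[
\begin{bmatrix}0&C_c\\0&A_c\end{bmatrix}
+\begin{bmatrix}D_c\\B_c\end{bmatrix}\begin{bmatrix}J&0\end{bmatrix}.
\]
This is an output injection for an observable pair, and $D_c$ and $B_c$ are
free. By the pole shifting theorem, $\theta\mapsto\chi$ is onto the monic
polynomials. By Sard's theorem it has full rank somewhere.

Suppose that the claim holds for a plant $P$ of order $n<N(\nu)$, and fix a
generic $\theta$. There is a variation of $\theta$ with $\dot\chi=0$ and
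$\dot C\neq0$. For $Q=C(I-PC)^{-1}$ this variation gives
$\dot Q=(I-CP)^{-1}\dot C(I-PC)^{-1}\neq0$. Choose $z\in\C$ with $\chi(z)\neq0$,
and vectors $b$ and $c$, such that $c^T\dot Q(z)b\neq0$. The plant
$P+\varepsilon bc^T/(s-z)$ has order $n+1$, and its closed-loop polynomial is
\[
\chi_\varepsilon(s)=\chi(s)\bigl(s-z-\varepsilon c^TQ(s)b\bigr).
\]
Near $(\theta,0)$ it factors analytically as
$\chi_\varepsilon=(s-\zeta)\widetilde\chi$, where
\[
\widetilde\chi=\chi+O(\varepsilon),\qquad
(\zeta-z)/\varepsilon=c^TQ(z)b+O(\varepsilon).
\]
The map $\theta\mapsto(\chi,c^TQ(z)b)$ has rank $n+\nu+1$. Hence so does
$\theta\mapsto(\widetilde\chi,\zeta)$ for small $\varepsilon\neq0$. Since
$\zeta$ is a simple zero, $(\widetilde\chi,\zeta)$ are local coordinates for
$\chi_\varepsilon$. This completes the induction.

With $\chi$ normalized to be monic, the rank condition is Zariski open in
$\Sigma_n$. For a generic plant the rational map $\theta\mapsto\chi$ is
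therefore dominant, and its image is dense.
\end{proof}

\subsection{Controller Design with Real Coefficients}

Let $\mc{V}$ be real, and write $\mu=p\tau+r$ with $0\leq r<p$. Put
$\tau_j=\tau+1$ for $j\leq r$ and $\tau_j=\tau$ for $r<j\leq p$. Let $\mc{H}_l$
be the space of sections of $\mc{W}(l)$. The design parameter is a matrix $F$
whose $j$th column lies in $\mc{H}_{\tau_j}$, that is,
\[
F=\begin{bmatrix}Y\\U\end{bmatrix},\qquad U=V+H(sI-S)^{-1}L,
\]
where $L$ is constant and the $j$th columns of the polynomial matrices $Y$ and
$V$ have degree at most $\tau_j$. Define
\[
\Phi(F)=d_P\det(sI-S)\det(Y-PU).
\]

Let $Y_\infty$ be the matrix whose $j$th column is the coefficient of
$s^{\tau_j}$ in the $j$th column of $Y$. If $Y_\infty$ is invertible, then
$Y^{-1}$ and $VY^{-1}$ have a joint realization of order $\mu$ with
characteristic polynomial $\det Y/\det Y_\infty$. Hence
\begin{equation}\label{eq:realC}
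C=UY^{-1}=VY^{-1}+H(sI-S)^{-1}LY^{-1}
\end{equation}
has a realization of order $\nu$ that contains $\mc{V}$, and
$\chi=\Phi(F)/\det Y_\infty$. By continuity, $\Phi(F)$ is a polynomial of degree
at most $n+\nu$ for every $F$.

The next lemma is the dependent compensator method of \cite{Wang,LK,RSW,RW} in
this setting. It requires no genericity.

\begin{lemma}\label{lem:dep}
Let $P$ be real. Suppose that a nonzero row $\xi$ annihilates the graph of $P$
and the columns of a real $F_0$, and that the derivative $D\Phi(F_0)$ is onto
the polynomials of degree at most $n+\nu$. Then the real controllers
\eqref{eq:realC} assign a dense set of real monic polynomials.
\end{lemma}

\begin{proof}
The existence of $\xi$ gives $\Phi(F_0)=0$. By the implicit function theorem,
the image of the real matrices under $\Phi$ contains a neighbourhood of $0$.
Since $\Phi$ is linear in each column, it contains all real polynomials of
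degree at most $n+\nu$. The real $F$ with invertible $Y_\infty$ are dense, so
their image is dense.
\end{proof}

In practice one finds $\xi$ and $F_0$ from linear equations, and then solves
$\Phi(F)=\varepsilon\chi_*$ near $F_0$ for a desired polynomial $\chi_*$ and a
small $\varepsilon$. We show that for generic plants a suitable $\xi$ exists in
$\Hom(\mc{W},\mc{L}(d))$, where
\[
d=\max\{\alpha_1+1,\lfloor(n+\sigma)/p\rfloor\}.
\]
Let $\mathfrak{A}(P)$ be the space of rows in $\Hom(\mc{W},\mc{L}(d))$ that
annihilate the graph of $P$. The graph defines a subbundle of $\mc{W}$ of degree
at least $-n$. Applying (B1) to the quotient gives
\begin{equation}\label{eq:dimA}
\dim\mathfrak{A}(P)\geq p(d+1)-n-\sigma\qquad\text{for all }P\in\Sigma_n.
\end{equation}

\begin{lemma}\label{lem:witness}
Under the assumptions of Theorem~\ref{thm:main}\textup{(iii)}, there are a
strictly proper complex plant $P\in\Sigma_n$, a row $\xi\in\mathfrak{A}(P)$, and
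a complex $F_0$ with $\xi F_0=0$, such that
\begin{enumerate}[(a)]
\item equality holds in \eqref{eq:dimA};
\item $\xi$ maps $\mc{H}_l$ onto the polynomials of degree at most $d+l$ for
$l=\tau$ and $l=\tau+1$;
\item $D\Phi(F_0)$ is onto.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose integers $\rho_1=d$ and $0\leq\rho_2,\dots,\rho_p\leq d+1$ with sum
$n+\sigma$ such that $\rho_i\geq\alpha_i+1$ for $i\leq m$. This is possible.
Indeed, the upper bounds add up to $pd+p-1\geq n+\sigma$. The lower bounds add
up to $\sigma+m\leq n+\sigma$ if $d=\alpha_1+1$, and to at most
$pd\leq n+\sigma$ otherwise. Put
\[
\mc{R}'=\bigoplus_{i=2}^p\mc{L}(\rho_i),\qquad
\mc{R}=\mc{L}(d)\oplus\mc{R}',\qquad
\mc{K}=\bigoplus_{j=1}^p\mc{L}(-\tau_j).
\]
We construct $\Xi\in\Hom(\mc{W}^+,\mc{R})$, with first row $\xi$ and remaining
rows $\Xi'$, together with $F_0\in\Hom(\mc{K},\mc{W})$. We use a splitting of
$\mc{U}$, so that an element of $\mc{H}_\tau$ is a tuple of polynomials
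$(y_1,\dots,y_p,u_1,\dots,u_m)$ with $\deg y_j\leq\tau$ and
$\deg u_i\leq\alpha_i+\tau$.

\emph{The first row.} Let $\beta_1=d$ and $\beta_{j+1}=\max\{\beta_j-\tau_j,0\}$
for $j<p$. Then $\beta_p=\max\{d-\mu+\tau,0\}$. Put
$\lambda=\max\{\beta_p,\alpha_1+\tau+1\}$, so that $\lambda\leq d+\tau$. The
assumption $n<N(\nu)-(m-1)r$ is equivalent to
\[
(n+\sigma)/p-\mu+\tau<m(\tau+1)+\sigma .
\]
Together with $m\geq2$ this gives
\begin{equation}\label{eq:room}
\lambda<m(\tau+1)+\sigma=\sum_{i=1}^m(\alpha_i+\tau+1).
\end{equation}
We can therefore choose integers $\beta_i'$ such that the integer intervals
$[\beta_i',\beta_i'+\alpha_i+\tau]$ lie in $[0,\lambda-1]$ and cover it. Define
\[
\xi(y,u)=\sum_{j=1}^ps^{\beta_j}y_j+\sum_{i=1}^ms^{\beta_i'}u_i .
\]
Since $\beta_i'\leq d-\alpha_i-1$, we have $\xi\in\Hom(\mc{W}^+,\mc{L}(d))$. On
$\mc{H}_\tau$ the first sum produces the monomials $s^{\beta_p},\dots,s^{d+\tau}$
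and the second produces $1,\dots,s^{\lambda-1}$. This gives (b) for $l=\tau$,
and multiplication by $s$ gives it for $l=\tau+1$.

\emph{The matrix $F_0$ and the other rows.} By \eqref{eq:room} there is a
nonzero $(0,u)\in\mc{H}_\tau$ annihilated by $\xi$. We take it as the last
column of $F_0$. It has a component $u_{i_0}\neq0$ with $i_0\geq2$. Let the
$u$-part of the second row of $\Xi$ select the coordinate $i_0$. This is allowed
since $\rho_2\geq\alpha_{i_0}+1$. Let the $u$-parts of the rows $3,\dots,p$ be
zero. The last column of $M=\Xi'F_0$ is then $(u_{i_0},0,\dots,0)^T$. It
vanishes only on a finite subset $Z$ of the sphere.

For $j<p$, let the only nonzero entries of the $j$th column of $F_0$ be
\[
y_j=\gamma_j,\qquad y_{j+1}=-s^{\beta_j-\beta_{j+1}}\gamma_j .
\]
Here the $\gamma_j$ are pairwise coprime polynomials of degrees exactly
$\tau_j-\beta_j+\beta_{j+1}$, with no roots in $Z$. Then $\xi F_0=0$. These
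$p-1$ columns have rank $p-1$ in every fibre, including the one at $\infty$,
except at the roots of the $\gamma_j$, where the rank is $p-2$.

Choose the $y$-parts of the rows $2,\dots,p$ of $\Xi$ generically. Their values
at any one point are arbitrary, because $\rho_i\geq0$. Let $M_0$ be the square
matrix formed by the first $p-1$ columns of $M$. Then $M_0$ is invertible on
$Z$. Its last $p-2$ rows are independent in every fibre, because their
dependence is a condition of codimension two at an ordinary point, and of
codimension one at each of the finitely many roots. Consequently
$M\colon\mc{K}\to\mc{R}'$ is onto in every fibre. As $\xi$ vanishes nowhere,
$\Xi$ is also onto in every fibre of $\mc{W}$.

\emph{Passing to a plant.} By (b), these properties persist under a small change
of $\Xi$ and a corresponding small change of $F_0$. For each $i\leq m$, add
$\varepsilon$ times the coordinate $u_i$ to the $i$th row of $\Xi$. For small
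$\varepsilon\neq0$ this makes $\Xi$ regular. We then replace $(\Xi,F_0)$ by
$(\Xi T^{-1},TF_0)$, with $T$ from Lemma~\ref{lem:realize}. This preserves $M$,
(b) and $\xi F_0=0$. Now $\ker\Xi$ is the graph of a strictly proper plant $P$
of order $n$. Since $\ext(\mc{R},\mc{L}(d))=0$, (a) holds.

By Lemma~\ref{lem:realize}, $\det(\Xi F)=\det\Xi_y\det(Y-PU)$ is a nonzero
constant multiple of $\Phi(F)$. Its derivative at $F_0$ is
\[
\dot F\mapsto\det\begin{bmatrix}\xi\dot F\\M\end{bmatrix}=(\xi\dot F)x,
\]
where $x$ is the vector of signed maximal minors of $M$. The vector $x$
identifies $\ker M$ with $\mc{L}(d-n-\nu)$. By (b), $\xi\dot F$ runs through all
of $\Hom(\mc{K},\mc{L}(d))$. Since $\ext(\mc{R}',\mc{L}(d))=0$, (B2) shows that
$(\xi\dot F)x$ runs through all polynomials of degree at most $n+\nu$. This is
(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The space $\mathfrak{A}(P)$ is the kernel of a matrix that depends polynomially
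on the plant. By \eqref{eq:dimA}, condition (a) is Zariski open, and over the
set where it holds the pairs $(P,\xi)$ form an algebraic vector bundle. Over the
open subset of pairs satisfying (b), the triples $(P,\xi,F_0)$ with $\xi F_0=0$
form a second vector bundle. Condition (c) defines an open subset of it, which
is nonempty by Lemma~\ref{lem:witness}. Bundle projections are open maps. Hence
a generic plant admits complex $\xi$ and $F_0$ satisfying (a)--(c).

Let such a plant be real. The rows $\xi$ that occur in these triples form a
nonempty Zariski open subset of $\mathfrak{A}(P)$. This vector space is defined
over $\R$, so one of these rows is real. For this $\xi$, the same argument in
the vector space $\{F\mid\xi F=0\}$ gives a real $F_0$ satisfying (c). Now
Lemma~\ref{lem:dep} applies.
\end{proof}

For $\sigma=0$ and $m=p$, the condition in (iii) is that of \cite{RW}. The
strict inequality cannot be dropped in general. Already for $\nu=0$, real pole
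assignment fails on an open set of plants when $n=mp$ and both $m$ and $p$ are
even \cite{EG}.

\section{Example}

Let $m=p=2$ and $\yref(t)=\bigl(\sum_{k=1}^{\ell}\sin kt,\;0\bigr)$. Put
$\sigma=2\ell$ and $b=\sigma+2$, and consider the plants
\[
\wP(s)=\begin{bmatrix}\gamma_1/s&\gamma_2/s\\0&\gamma_3/s^{b}\end{bmatrix},
\qquad \gamma_1,\gamma_3>0,\quad\gamma_2\in\R .
\]
The nominal values are $\gamma_1=\gamma_3=1$ and $\gamma_2=0$. All steady state
inputs have second component zero. The internal model therefore has one copy of
each frequency $\pm1,\dots,\pm\ell$, and its order is $\sigma$. The plant has
$n=\sigma+3=N(\sigma)-1$ states.

With $\phi(s)=\prod_{k=1}^\ell(s^2+k^2)$, consider
\[
C(s)=\begin{bmatrix}c_1(s)/\phi(s)&c_2(s)/\phi(s)\\1&c_0\end{bmatrix},
\qquad \deg c_1,\deg c_2\leq\sigma,\quad c_0\in\R .
\]
Realizing the first row in observer form gives a controller of order $\sigma$
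that contains the internal model. For the nominal plant,
\[
\chi=(s\phi-c_1)(s^b-c_0)-c_2 .
\]
Any real monic polynomial of degree $2\sigma+3$ can be written as $s^bg+h$,
where $g$ is monic of degree $\sigma+1$ and $\deg h\leq\sigma+1$. It is assigned
by taking $-c_0$ to be the coefficient of $s^{\sigma+1}$ in $h$, and then
$c_1=s\phi-g$ and $c_2=-h-c_0g$. For $\ell=1$ and $\chi=(s+1)^7$ the result is
\[
C(s)=\begin{bmatrix}
-\dfrac{7s^2+20s+35}{s^2+1}&\dfrac{224s^2+728s+1224}{s^2+1}\\[2ex]
1&-35\end{bmatrix}.
\]
By Lemma~\ref{lem:IMP}, the least order of a solution is $\sigma$ for every
$\ell$.

For comparison, an arbitrary controller of order $\nu$ gives
\[
\chi=d_Cs^{b+1}-(d_CC_{11})s^b-(d_CC_{22})s+d_C\det C ,
\]
where $d_CC_{11}$, $d_CC_{22}$ and $d_C\det C$ are polynomials of degree at most
$\nu$. If $\nu<\sigma$, the coefficient of $s^{b-1}$ is zero. By the
Gauss--Lucas theorem, the closed loop is then not stable. Thus stabilization
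alone already takes $\sigma$ states. The two stage design of \cite{LP} adds a
low gain internal model to a stabilizer that has no poles at the reference
frequencies, so it takes at least $2\sigma$ states. A full internal model also
takes $2\sigma$ states. The controller above uses the same $\sigma$ states for
both tasks.

\section{Conclusions}

For generic plants with at least as many outputs and states as inputs, we have
found the least order of a complex stabilizing controller containing a given
internal model. By transposition this also gives the least order in the
classical robust regulation problem with sinusoidal references. In a
multivariable loop the internal model takes over a definite share of the
stabilization, and up to an explicit plant order it takes over all of it. For
real data with $m\geq2$, the least real order is determined exactly when
$n<mp+(p-1)\sigma$, and to within $m-1$ states in general. Its exact value in
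all cases remains open. Stability is guaranteed only near the nominal plant, and
the order needed for a prescribed stability margin is a topic for further work.

\end{document}
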